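\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cc}{\mathrm{c.c.}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Near-critical imaginary-coded memory at full load,\\ without spurious attractors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many memories can the anti-symmetric part of a connectivity matrix hold? Susman, Brenner and Barak proposed storing each memory as a pair of imaginary eigenvalues, and found numerically that somewhat more than $14\%$ of the spectrum can be used in this way. We show that all of it can. For $N/2$ random pairs of binary patterns we construct, by a non-local rule, a network of $N$ $\tanh$ neurons whose connectivity is an anti-symmetric matrix plus a multiple of the identity. With high probability, close enough to the onset of oscillations (how close may depend on $N$), there is one stable limit cycle per memory, and almost every initial state converges to one of these cycles. Their overlap with the memories tends to $8/(3\pi)\approx0.85$, and they are retrieved from cues in which any fixed fraction of the bits, below one half, is flipped at random. Over any prescribed finite number of retrieval times, recall also succeeds with parameters independent of $N$, and under small but otherwise arbitrary synaptic fluctuations. Finally, a non-normal variant replays $N/2$ random memories exactly, and no connectivity can do so for $N/2+1$.
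\end{abstract}

\bigskip

An associative memory should hold many items, recover each from a poor cue, and not settle in states that were never stored. In the Hopfield model these aims conflict \cite{Hopfield}. Crosstalk between patterns creates spurious attractors, and it destroys retrieval once the load, the number of stored vectors per neuron, exceeds about $0.14$ \cite{AGS}. The pseudo-inverse rule stabilizes patterns up to load $1$, but their basins shrink as this limit is approached \cite{KS}.

Susman, Brenner and Barak \cite{SBB} proposed a different code. Homeostasis must control the real parts of the eigenvalues of connectivity, whereas the imaginary parts are free. They therefore stored each memory as a plane of rotation in the anti-symmetric component, to be retrieved as a limit cycle. Their simulations gave a critical load slightly above that of the Hopfield model. To sustain the cycles in continuous time, they also added a symmetric term for every memory, although such terms are the ones that homeostasis erodes.

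Other work on oscillatory memory leaves open how far this code can go. Scarpetta, Li and Hertz analyzed the learning of oscillatory patterns at vanishing load \cite{SLH}, and pseudo-inverse storage of cycles was studied in \cite{ZDO}. Aguilera and De Martino recently showed by mean-field theory that spreading the eigenphases of Hebbian couplings reduces crosstalk, giving loads up to about $0.27$ \cite{AD}. Asymmetric networks can have far more cycles than this \cite{Kumar}, but those cycles are dictated by the architecture. The closest precedent is due to Baird, who stored $N/2$ cycles without spurious attractors by building a network around the normal form of a multiple Hopf bifurcation \cite{Baird}. The competition between his memories is programmed into higher-order synapses, or into a separate layer of units \cite{BE}.

In this work we show that neither is needed. We keep the pairwise rate model of \cite{SBB} and use the freedom of the imaginary axis to give each memory its own frequency. The saturation of single neurons then supplies the competition. The use of Hopf amplitude equations follows Baird, and the criterion for one mode to suppress the others is familiar from lasers \cite{Lamb}. What we add is a proof that orthogonalized random binary memories meet this criterion at full load, a description of almost every trajectory of the resulting network near onset, and a finite-time retrieval estimate that is uniform in network size.

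\section*{Results}

The network consists of $N=2M$ neurons, evolving as
\begin{equation}
\dot x=-x+W\phi(x),\qquad \phi=\tanh. \label{eq:x}
\end{equation}
Functions and products of vectors are taken coordinate-wise. We write $\av{x}=N^{-1}\sum_ix_i$, $\|x\|_p=\av{|x|^p}^{1/p}$ and $\|x\|=\|x\|_2$. For matrices, $\|\cdot\|$ is the operator norm. ``With high probability'' means with probability tending to $1$ as $N\to\infty$.

As in the capacity calculations of \cite{SBB}, memory $k$ is the plane spanned by two patterns $u^k,v^k\in\{\pm1\}^N$ with independent uniform entries. The $N\times N$ matrix $U$ has columns $u^1,v^1,\dots,u^M,v^M$, so the load is $2M/N=1$. The overlap of a state with memory $k$ is
\[
m_k(x)=\sqrt{\av{u^kx}^2+\av{v^kx}^2}\,\big/\,\|x\|.
\]
A \emph{$\delta$-cue} for memory $k$ is obtained by flipping each entry of $u^k$ independently with probability $(1-\delta)/2$.

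\paragraph{The memories are held in the anti-symmetric component alone.}
Let $Q$ be an orthogonal polar factor of $U$, that is, its symmetric orthogonalization \cite{Lowdin}. If necessary we move $Q$ within the orthogonal group, by at most $1/N$, to avoid a degeneracy (see Methods). Let $D$ be block-diagonal with blocks $\bigl(\begin{smallmatrix}0&\rho_k\\-\rho_k&0\end{smallmatrix}\bigr)$. The strengths $\rho_k$ are drawn independently from the density $P(\rho)\propto e^{-1/(1-\rho^2)}$ on $(-1,1)$, and their signs set the directions of rotation. The connectivity is
\begin{equation}
W=(1+\eps^2)I+\eps A,\qquad A=QDQ^T. \label{eq:W}
\end{equation}

The symmetric part of $W$ contains no information about the memories. Some self-excitation is necessary: if the symmetric part is $\gamma I$ with $\gamma\le1$, then
\[
\frac{d}{dt}\sum_i\log\cosh x_i=-\sum_i\phi(x_i)\big(x_i-\gamma\phi(x_i)\big)<0\qquad(x\ne0),
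\]
and all activity decays. This is a standard Lyapunov argument (see \cite{Matsuoka}).

Denote the columns of $\sqrt NQ$ by $\tilde u^k,\tilde v^k$, and put $\psi^k=(\tilde u^k+\ii\tilde v^k)/\sqrt2$, so that $A\psi^k=\ii\rho_k\psi^k$. Write $x=\eps\sum_k(c_k\psi^k+\cc)$, where $\cc$ is the complex conjugate. For small $\eps$ the phases of the $c_k$ turn much faster than the powers $r_k=|c_k|^2$ change. Averaging over the phases gives, in the slow time $\tau=\eps^2t$,
\begin{equation}
r_k'=2r_k\Big(1-\sum_lC_{kl}r_l\Big),\qquad
C_{kk}=\av{|\psi^k|^4},\quad C_{kl}=2\av{|\psi^k|^2|\psi^l|^2}\quad(l\ne k). \label{eq:LV}
\end{equation}
Mixtures of modes are unstable if every mode suppresses the others more than itself. The following lemma, proved in S2, shows that the orthogonalized patterns retain enough of their binary character for this to hold.

\begin{lemma}\label{lem:frame}
Let $\mu=8/(3\pi)$. There is a constant $K$ such that, with high probability and uniformly in all indices:
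\begin{enumerate}
\item[(a)] $Q^TU/\sqrt N=\mu I+o(1)$ entry-wise;
\item[(b)] $C_{kl}=2+o(1)$ for $l\neq k$, and $1\le C_{kk}\le2-\mu^4+o(1)<3/2$;
\item[(c)] $\|\psi^k\|_{18}\le K$.
\end{enumerate}
\end{lemma}

\paragraph{Near onset, the stored cycles are the only attractors.}
Without its anti-symmetric term, the network \eqref{eq:W} has $2^N$ stable fixed points. That term replaces all of them by the memories.

\begin{theorem}\label{thm:global}
With high probability there is an $\eps_0>0$, depending on $N$, $U$ and $D$, such that for $0<\eps<\eps_0$ the network \eqref{eq:x}, \eqref{eq:W} has the following properties.
\begin{enumerate}
\item[(a)] It has $M=N/2$ exponentially stable limit cycles, and Lebesgue-almost every initial state in $\mathbb R^N$ converges to one of them.
\item[(b)] Everywhere on the $k$-th cycle, $m_k=\mu+o(1)$ and $m_l=o(1)$ for $l\ne k$, uniformly in $k,l$.
\end{enumerate}
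Moreover, fix $\delta>0$ and let $y_0$ be a $\delta$-cue for a given memory $k$. With high probability, the state $x(0)=\eps y_0$ converges to the $k$-th cycle for all sufficiently small $\eps$.
\end{theorem}

The overlap cannot be improved by choosing other mutually orthogonal planes. Suppose that $m_k\ge m$ throughout the $k$-th of $M$ such planes, for every $k$. In each plane choose an orthonormal basis whose $2\times2$ matrix of correlations with $u^k,v^k$ is symmetric and positive semidefinite. Its eigenvalues are then at least $m$. These bases form an orthogonal matrix $Q'$ with $\tr(Q'^TU)\ge mN^{3/2}$. The polar factor maximizes this trace, so $m\le\mu+o(1)$ by Lemma~\ref{lem:frame}(a).

\paragraph{Finite-time retrieval needs no tuning to network size.}
Theorem~\ref{thm:global} takes $\eps$ small enough to resolve all $M$ frequencies. If $\eps$ is fixed and $N$ grows, the spectrum becomes dense and near-resonances abound. Their combined effect on retrieval is nevertheless small. Let
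\[
\Gamma_k=\big\{C_{kk}^{-1/2}(e^{\ii\theta}\psi^k+\cc):\theta\in\mathbb R\big\}
\]
be the circle on which mode $k$ alone is active and Eq.~\eqref{eq:LV} is at equilibrium.

\begin{theorem}\label{thm:uniform}
Fix $\delta,\kappa\in(0,1)$. There is a $T_0$, and for every $T>T_0$ an $\eps_1>0$, both independent of $N$, with the following property. Let $0<\eps<\eps_1$, let $N$ be sufficiently large, and let $x(0)=\eps y_0$ with $y_0$ a $\delta$-cue for a given memory $k$. Then, with probability at least $1-\kappa$ over $U$, $D$ and the cue,
\[
\operatorname{dist}\big(x(t)/\eps,\Gamma_k\big)\le\kappa\qquad\text{for all }\ T_0\le\eps^2t\le T,
\]
where distance is measured by $\|\cdot\|$. This holds simultaneously for all connectivities $W+E(t)$, with $W$ as in Eq.~\eqref{eq:W}, $E$ continuous, and $\sup_t\|E(t)\|\le\eps^3$.
\end{theorem}

The fluctuation $E(t)$ may have any symmetry, and may be chosen with knowledge of the memories and of the cue. Its permitted size relative to the stored component $\eps A$ is of order $\eps^2$. This is small, but it does not vanish as the network grows.

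\paragraph{The capacity for exact replay is $N/2$.}
The discrete model of \cite{SBB} runs through the sequence $u\to-v\to-u\to v$. To define its exact continuous counterpart, put $\xi=(u+\ii v)/(1+\ii)$, a vector with entries in $\{\pm1,\pm\ii\}$. We say that $W$ \emph{replays} $(u,v)$ if Eq.~\eqref{eq:x} has a solution $x(t)=\operatorname{Re}(z(t)\xi)$, of some period $t_*$, such that $z(t+t_*/4)=\ii z(t)$ and $z$ winds once counter-clockwise around $0$ per period without meeting it. As $z$ passes through the four quadrants, the signs of $x$ are exactly $u,-v,-u,v$.

\begin{theorem}\label{thm:exact}
(a) Let $U$ be any invertible $\pm1$ matrix, let the $\rho_k$ be positive and rationally independent, and set $W=(1+\eps^2)I+\eps UDU^{-1}$. For every $R$, and all $\eps$ small enough in terms of $U,D,R$, the network replays all $N/2$ memories on exponentially stable cycles, and almost every initial state with $\|x(0)\|\le R\eps$ converges to one of them.

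(b) For any real $N\times N$ matrix $W$, the vectors $u+\ii v$ of the memories that it replays span a complex space of dimension at most $N/2$.

Consequently, with high probability $N/2$ random memories can be replayed, and $N/2+1$ cannot.
\end{theorem}

The memory term in (a) still has a purely imaginary spectrum, but it is in general not anti-symmetric. We make no claim about that network at large amplitude.

\section*{Discussion}

Imaginary coding was proposed as a way of protecting memories from homeostasis. The results above show that, near the onset of oscillations, it also protects them from each other. Modes with different frequencies interact, to leading order, only through their powers. Frequency thus does the work of a hidden winner-take-all layer, and every eigenvalue pair can hold a memory. In such a network the frequency of the retrieved oscillation identifies the item.

The margin in Lemma~\ref{lem:frame}(b) is a negative fourth cumulant, a quantity also used to separate signals in blind deconvolution \cite{SW}. Binary patterns are therefore essential to the argument. For Gaussian patterns the polar factor is uniformly distributed and the margin tends to zero.

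The construction shows what the code can achieve, and is not a model of learning. Orthogonalization is non-local, and we have not modeled the plasticity that would keep $E(t)$ small. There is also a gap between our first two theorems. The first covers all times and almost all initial states, with $\eps$ depending on $N$. The second is uniform in $N$, but covers typical cues over a finite time. We have not proved permanent stability, or the absence of spurious attractors, at fixed $\eps$ as $N\to\infty$.

\section*{Methods}

\subsection*{\normalfont\textit{Rescaled dynamics}}

With $x=\eps y$, and a prime denoting $d/d\tau$, Eqs.~\eqref{eq:x}, \eqref{eq:W} become
\begin{equation}
y'=\eps^{-1}Ay+y-Wf(y),\qquad f(s)=\eps^{-3}(\eps s-\tanh\eps s). \label{eq:y}
\end{equation}
Since $df/ds=\eps^{-2}\tanh^2\eps s$, we have
\begin{equation}
0\le df/ds\le\min(s^2,\eps^{-2}),\qquad|f(s)-s^3/3|\le\eps^2|s|^5. \label{eq:f}
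\end{equation}
For two states $y,\hat y$ put $e=y-\hat y$ and $\Delta f=f(y)-f(\hat y)$. By \eqref{eq:f}, $\eps^2\|\Delta f\|^2\le\av{e\,\Delta f}$, and hence $\eps\|e\|\|\Delta f\|\le\frac12\|e\|^2+\frac12\av{e\,\Delta f}$. As $A$ is anti-symmetric with $\|A\|\le1$,
\begin{equation}
\big\langle e\,(\eps^{-1}Ae+e-W\Delta f)\big\rangle\le\tfrac32\|e\|^2-\tfrac12\av{e\,\Delta f}\le\tfrac32\|e\|^2. \label{eq:mono}
\end{equation}

\subsection*{\normalfont\textit{From amplitude equations to attractors}}

We treat both constructions together. Let $A$ be any real matrix with a basis of eigenvectors $\psi^k,\bar\psi^k$ and eigenvalues $\pm\ii\rho_k$. Let $[b]_k$ denote the coefficient of $\psi^k$ in a vector $b$, and define
\begin{equation}
C_{kl}=(2-\delta_{kl})\big[\psi^k|\psi^l|^2\big]_k. \label{eq:C}
\end{equation}
For $A=QDQ^T$ we have $[b]_k=\av{\bar\psi^kb}$, so this agrees with Eq.~\eqref{eq:LV}. The next lemma is proved in S1.

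\begin{lemma}\label{lem:hopf}
Suppose that the $\rho_k$ are rationally independent, that $C$ is real and symmetric with $C_{kl}>C_{kk}>0$ for all $l\ne k$, and that no principal minor of $C$ vanishes. Fix $R$. For all small $\eps$, Eq.~\eqref{eq:y} has an exponentially stable cycle within $O(\eps)$ of each $\Gamma_k$, which attracts a neighborhood of $\Gamma_k$ independent of $\eps$. Almost every $y(0)$ with $\|y(0)\|\le R$ converges to one of these cycles. If, for a fixed $y_0$, the solution of Eq.~\eqref{eq:LV} with $r_l(0)=|[y_0]_l|^2$ tends to the equilibrium supported on $\{k\}$, then $y_0$ converges to the $k$-th cycle for all small $\eps$.
\end{lemma}

The condition on minors is the reason for moving $Q$. Each principal minor of $C$ is a real-analytic function of $Q$ on the orthogonal group. It is non-zero at diagonal sign matrices, where $C$ is diagonal and positive, and both components of the group contain such matrices. Its zero set is therefore nowhere dense, and an arbitrarily small change of $Q$, chosen without reference to $D$ or the cue, makes all principal minors non-zero.

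\subsection*{\normalfont\textit{A weak cue wins the competition}}

Assume the conclusions of Lemma~\ref{lem:frame}, and let $y_0$ be a $\delta$-cue for memory $k$. By part (a) and Hoeffding's inequality, with high probability $[y_0]_k=\delta\mu/\sqrt2+o(1)$ and $\max_{l\ne k}|[y_0]_l|=o(1)$. The total power $\Sigma=\sum_lr_l$ starts at $\|y_0\|^2/2=1/2$. With $\beta=\delta^2/2$, the initial powers thus satisfy
\begin{equation}
r_k\ge\beta\Sigma,\qquad r_k\ge4r_l\quad(l\ne k). \label{eq:lead}
\end{equation}
For large $N$, all off-diagonal entries of $C$ are within $\beta/16$ of $2$. From $\Sigma'=2(\Sigma-r^TCr)$ and $\Sigma^2\le r^TCr\le3\Sigma^2$ we get $1/3\le\Sigma\le1$ at all times. While \eqref{eq:lead} holds, for every $l\neq k$ with $r_l>0$,
\[
\Big(\log\frac{r_k}{r_l}\Big)'=2\sum_j(C_{lj}-C_{kj})r_j\ge2\Big(\frac{r_k}2-r_l-\frac{\beta\Sigma}8\Big)\ge\frac{r_k}4\ge\frac\beta{12}.
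\]
These ratios increase, so \eqref{eq:lead} persists and $\sum_{l\ne k}r_l\le\beta^{-1}e^{-\beta\tau/12}$. Hence
\[
r_k'=2r_k\big(1-C_{kk}r_k+O(\beta^{-1}e^{-\beta\tau/12})\big),\qquad r_k\ge\beta/3.
\]
It follows that $r_k\to1/C_{kk}$ and $\sum_{l\neq k}r_l\to0$, at rates depending only on $\delta$.

\subsection*{\normalfont\textit{Proof of Theorem~\ref{thm:global}}}

The $\rho_k$ are almost surely rationally independent, so Lemma~\ref{lem:frame}(b) and the choice of $Q$ give the hypotheses of Lemma~\ref{lem:hopf}. The ratio $f(s)/s$ increases with $|s|$, and $f(4)/4\ge5$ for small $\eps$. Thus $sf(s)\ge5s^2-80$ for all $s$, and \eqref{eq:mono} with $\hat y=0$ gives
\[
\tfrac12(\|y\|^2)'\le40-\|y\|^2.
\]
Every trajectory therefore enters the ball $\|y\|\le7$ and remains there. Apply Lemma~\ref{lem:hopf} with $R=7$. The initial states that do not converge to one of the cycles lie in the preimages of a null set under the flow at integer times. These maps are diffeomorphisms, which proves (a). Lemma~\ref{lem:frame}(a) gives the overlaps on $\Gamma_k$, and hence (b) after decreasing $\eps_0$. The statement about cues follows from the preceding subsection and the last part of Lemma~\ref{lem:hopf}. \qed

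\subsection*{\normalfont\textit{Proof of Theorem~\ref{thm:exact}}}

Put $\Phi(z)=\tanh(\operatorname{Re}z)+\ii\tanh(\operatorname{Im}z)$. Then $\Phi(\ii z)=\ii\Phi(z)$, and $\phi(\operatorname{Re}(z\xi))=\operatorname{Re}(\Phi(z)\xi)$ whenever $\xi$ has entries in $\{\pm1,\pm\ii\}$. If $W\xi=\lambda\xi$, the plane $x=\operatorname{Re}(z\xi)$ is therefore invariant, with dynamics
\begin{equation}
\dot z=-z+\lambda\Phi(z). \label{eq:plane}
\end{equation}

(a) The eigenvectors $\psi^k=(u^k+\ii v^k)/\sqrt2$ of $A=UDU^{-1}$ have entries of modulus $1$, so \eqref{eq:C} gives $C_{kl}=2-\delta_{kl}$. A principal submatrix of size $n$ has eigenvalues in $\{2n-1,-1\}$, and Lemma~\ref{lem:hopf} applies. The $k$-th plane is invariant and contains $\Gamma_k$, so it contains the $k$-th cycle. Along this cycle $\arg z$ increases, by one turn per period, because $\rho_k>0$ and $\eps$ is small. The symmetry $z\mapsto\ii z$ of \eqref{eq:plane} maps the cycle to a periodic orbit in its own basin, and hence to itself. It therefore acts as a shift by a quarter period.

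(b) Suppose that $W$ replays $(u,v)$. Equation~\eqref{eq:x} reads $\operatorname{Re}((\dot z+z)\xi)=\operatorname{Re}(\Phi(z)W\xi)$. A quarter period later both complex vectors have been multiplied by $\ii$, so their imaginary parts agree as well. Since $\Phi(z)\ne0$, we obtain $W\xi=\lambda\xi$ for some $\lambda$, together with \eqref{eq:plane}. On the positive real axis, $\operatorname{Im}\dot z=\operatorname{Im}\lambda\,\tanh z$. If $\operatorname{Im}\lambda<0$ every crossing of this axis is clockwise, and if $\operatorname{Im}\lambda=0$ the real axis is invariant. Hence $\operatorname{Im}\lambda>0$. The eigenvectors of a real matrix with eigenvalues in the upper half-plane span at most $N/2$ dimensions.

Finally, a random $U$ is invertible with high probability \cite{Komlos}. A complex subspace of dimension $j$ is parametrized by some $j$ coordinates, so it contains a random $u+\ii v$ with probability at most $4^{j-N}$. Thus $N/2+1$ such vectors are linearly independent with probability at least $1-2^{1-N}$. \qed

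\newpage
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\textbf{Supplementary information}\end{center}

\section{Dynamics near onset}

Here we prove Lemma~\ref{lem:hopf}, using the standard tools of normal forms and invariant cones \cite{GH}. In this section constants may depend on $N$, $A$ and $R$, but not on $\eps$.

\paragraph{Normal form.}
Write $y=\sum_l(c_l\psi^l+\cc)$ with $c_l=\sqrt{r_l}\,e^{\ii\theta_l}$. Each monomial of $[y^3/3]_k$ has a phase $\theta_k+n\cdot\theta$ with $n\in\mathbb Z^M$. Those with $n=0$ are the monomials $c_k|c_l|^2$. They arise from six orderings of the factors if $l\ne k$, and from three if $l=k$. Together they form the vector field
\[
\mathcal N(y)=\sum_k(Cr)_k\,c_k\psi^k+\cc
\]
The operator sending a polynomial field $H$ to $\nabla H(y)Ay-AH(y)$ multiplies each monomial by $\ii\,n\cdot\rho$, which is non-zero for $n\ne0$. So there is a real cubic field $H$ with $\nabla H(y)Ay-AH(y)=y^3/3-\mathcal N(y)$. On any fixed ball, $z=y+\eps H(y)$ is a change of variables for small $\eps$. Writing $z_k$ for $[z]_k$ and now $r_k=|z_k|^2$, Eq.~\eqref{eq:y} becomes
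\begin{equation}
z_k'=\big(\ii\rho_k/\eps+1-(Cr)_k\big)z_k+O(\eps), \label{eq:nf}
\end{equation}
with the error bounded in $C^1$.

\paragraph{Every trajectory settles near one torus.}
The function $V=-\sum_kr_k+\frac12r^TCr$ tends to infinity with $|z|$, and satisfies
\[
V'=-2\sum_kr_k\big(1-(Cr)_k\big)^2+O(\eps).
\]
The sum vanishes only at equilibria of Eq.~\eqref{eq:LV}. By the condition on minors there is at most one equilibrium $r^S$ with any given support $S$, so the zero set is a finite union of tori. Choose a sublevel set of $V$ whose interior contains these tori and the ball $\|z\|\le R+1$. For small $\eps$ it is forward invariant, and we work inside it.

Fix $d>0$ small enough that the $2d$-neighborhoods of the tori are disjoint and the local arguments below apply. The distance to a torus depends only on the moduli $|z_k|$, whose speeds are bounded independently of $\eps$. Hence, for small $\eps$, every passage from distance $d/2$ to distance $d$ lowers $V$ by at least some $c>0$ independent of $\eps$. Choose $d_1<d/2$ so that $V$ is within $c/3$ of its value on each torus throughout the $d_1$-neighborhood of that torus.

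For small $\eps$, $V'$ is bounded above by a negative constant outside the $d_1$-neighborhoods. Every trajectory thus visits them at arbitrarily late times. An excursion from them that reaches distance $d$ ends near a torus with a strictly smaller value of $V$. There can be only finitely many such excursions, so the trajectory eventually stays within distance $d$ of a single torus.

Near the torus with support $S$, use the coordinates $s_k=|z_k|-\sqrt{r_k^S}$ and $\theta_k=\arg z_k$ (lifted to $\mathbb R$) for $k\in S$, and $z_l$ for $l\notin S$. The $d$-neighborhood is convex in these coordinates. With $B=\diag(\sqrt{r_k^S})_{k\in S}$ and $C_S$ the principal submatrix, Eq.~\eqref{eq:nf} reads
\begin{equation}
s'=-2BC_SB\,s,\qquad\theta_k'=\rho_k/\eps,\qquad z_l'=\big(\ii\rho_l/\eps+1-(Cr^S)_l\big)z_l, \label{eq:lin}
\end{equation}
up to a remainder with Lipschitz constant $O(d+\eps)$.

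\paragraph{Mixtures and the origin attract a null set.}
If $S$ is empty, every direction in \eqref{eq:lin} expands. If $S$ contains two indices $k,l$, then $C_{kk}+C_{ll}-2C_{kl}<0$, so the symmetric matrix $-2BC_SB$ has a positive eigenvalue. In both cases the expanding subspace is non-trivial and involves no $\theta_k$. Its orthogonal complement is invariant and non-expanding for the linear part of \eqref{eq:lin}. Let $\lambda>0$ be the smallest expansion rate, which does not depend on $\eps$.

Consider two trajectories that stay in the neighborhood forever, and split their difference as $\Delta_++\Delta_-$ along these two subspaces. Then
\[
\big(|\Delta_+|^2-|\Delta_-|^2\big)'\ge2\lambda|\Delta_+|^2-O(d+\eps)\big(|\Delta_+|^2+|\Delta_-|^2\big).
\]
For small $d$ and $\eps$, the quantity $|\Delta_+|^2-|\Delta_-|^2$ grows exponentially if it is ever positive. This is impossible because $\Delta_+$ is bounded. The closed set of states that stay in the neighborhood therefore meets each translate of the expanding subspace at most once, and is null by Fubini's theorem. So are its preimages at integer times.

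\paragraph{Each single mode carries one stable cycle.}
If $S=\{k\}$, the transverse growth rates in \eqref{eq:lin} are $-2$ and $1-C_{lk}/C_{kk}<0$. Since $\theta_k'=\rho_k/\eps+O(\eps)$, we may multiply the vector field by a factor that is $1+O(\eps^2)$ in $C^1$, so as to make $\theta_k'$ exactly constant. This preserves the orbits and changes the remainder by $O(\eps)$ in $C^1$. The remainder is $O(\eps)$ on the circle itself. Hence the transverse ball of radius $d$ is forward invariant, and solutions with equal $\theta_k$ approach each other exponentially. The return map is a contraction, and its fixed point gives a cycle within $O(\eps)$ of $\Gamma_k$ that attracts the whole neighborhood.

Finally, by \eqref{eq:nf} and Gronwall's inequality, the powers follow Eq.~\eqref{eq:LV} up to $O(\eps)$ on any fixed time interval. If that solution tends to the equilibrium supported on $\{k\}$, the trajectory enters the $d$-neighborhood of $\Gamma_k$ for all small $\eps$. \qed

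\section{Orthogonalized binary patterns at full load}

Here we prove Lemma~\ref{lem:frame}. The idea is to express any four columns of $Q$ as linear functions of the corresponding patterns, with coefficients independent of those patterns. We use the resolvent method of random matrix theory \cite{BS}. The constant $8/(3\pi)$ is the mean of the quarter-circle law, and appears for the same reason in \cite{Montanaro}. Moving $Q$ by $1/N$ changes the entries of $\sqrt NQ$ by $o(1)$, so we may work with the polar factor itself.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_F$ for the Frobenius norm. Let $a,a'$ be independent vectors of at most $2N$ random signs, let $B$ and $b$ be fixed, and let $G$ be convex and $L$-Lipschitz. The Hanson--Wright inequality \cite{RV}, Hoeffding's inequality and Talagrand's inequality \cite{Ledoux} imply that each of
\begin{equation}
\begin{gathered}
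|a^TBa-\tr B|\le|B|_F\log^2N,\qquad|a^TBa'|\le|B|_F\log^2N,\\
|b^Ta|\le|b|\log N,\qquad|G(a)-\E G|\le L\log N
\end{gathered}\label{eq:conc}
\end{equation}
fails with probability $O(e^{-c\log^2N})$. We may thus impose polynomially many such bounds at once. They also hold uniformly in the parameter $t\in[t_0,N]$ below, where $t_0=N^{-2/3}$. Indeed all quantities have Lipschitz constants in $t$ that are polynomial in $N$, so a polynomially fine grid suffices. Put $\zeta=N^{-1/7}$ and $Z=U/\sqrt N$.

\paragraph{The diagonal of the resolvent.}
Let $Y$ be either $Z^T$, or $Z$ with at most four columns removed, and let $R(t)=(YY^T+t^2)^{-1}$. Let $h=h(t)\le\min(1,1/t)$ be the positive root of $1/h-h=t$. We claim that
\begin{equation}
tR_{ii}(t)=h(t)\big(1+O(\zeta)\big)\qquad\text{for all $i$ and all }t\in[t_0,N]. \label{eq:local}
\end{equation}
Let $Y_i$ be the $i$-th row of $Y$, let $Y_{(i)}$ consist of the other rows, and put $g=t\tr R/N$. The Schur complement formula gives
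\[
\frac1{tR_{ii}}=t+Y_iBY_i^T,\qquad B=t\,(Y_{(i)}^TY_{(i)}+t^2)^{-1}.
\]
By interlacing, $\tr B=Ng+O(1/t)$. Also $|B|_F^2\le\tr B/t$ and $Nt\ge N^{1/3}$. Hence \eqref{eq:conc} yields
\[
\frac1{tR_{ii}}=t+g+O\big(\zeta(1+g)\big).
\]
Since $g$ is the average of the $tR_{ii}$, the same formula holds for $1/g$. This forces $g\le2$, and then $1/g-g=t+O(\zeta)$. As a function of $\log g$, the left side has slope at most $-2$. Thus $g=h(1+O(\zeta))$, and \eqref{eq:local} follows. With $\mathsf e_i$ the $i$-th coordinate vector, we also obtain
\begin{equation}
t\,|R\mathsf e_i|\le R_{ii}^{1/2}=O\big(\sqrt{h/t}\,\big). \label{eq:row}
\end{equation}

\paragraph{A linear formula for four columns.}
Write the singular value decomposition as $Z=\sum_j\sigma_ja_jb_j^T$, with $Q=\sum_ja_jb_j^T$. Then
\[
Q-\frac2\pi\int_{t_0}^N(ZZ^T+t^2)^{-1}Z\,dt=\frac2\pi\sum_j\Big(\arctan\frac{t_0}{\sigma_j}+\arctan\frac{\sigma_j}N\Big)a_jb_j^T,
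\]
where $\arctan\infty=\pi/2$. The second term on the right has entries at most $1/N$ in absolute value, because the columns of $Z$ have length $1$. For the first we use
\[
\frac2\pi\arctan\frac{t_0}\sigma\le\frac{t_0}{\sqrt{\sigma^2+t_0^2}}\le t_0\int_{t_0}^\infty\frac{dt}{\sigma^2+t^2}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:local}, applied to $Z$ and to $Z^T$, its entries are $O(t_0\log N)$. Both errors are $o(N^{-1/2})$.

Fix $k\ne l$. Let $U_*$ consist of $u^k,v^k,u^l,v^l$, let $Q_*$ be the corresponding columns of $Q$, and let $Y$ be $Z$ without these columns. Then
\[
(ZZ^T+t^2)^{-1}U_*=tRU_*\big(tI+tU_*^TRU_*/N\big)^{-1}=th\,RU_*\big(I+O(\zeta)\big).
\]
Here we used $tU_*^TRU_*/N=hI+O(\zeta)$, from \eqref{eq:conc} and \eqref{eq:local}, and $t+h=1/h\ge1$. By \eqref{eq:conc} and \eqref{eq:row}, the entries of $thRU_*$ are $O(h^{3/2}t^{-1/2}\log N)$, and $h^{3/2}t^{-1/2}$ is integrable on $(0,\infty)$. Therefore, entry-wise,
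\begin{equation}
\sqrt NQ_*=FU_*+o(1),\qquad F=\frac2\pi\int_{t_0}^Nt\,h(t)R(t)\,dt. \label{eq:F}
\end{equation}
The symmetric matrix $F$ is independent of $U_*$, and $\|F\|=O(\log N)$. By \eqref{eq:local} and the substitution $t=1/h-h$,
\[
F_{ii}\to\frac2\pi\int_0^\infty h^2\,dt=\frac2\pi\int_0^1(1+h^2)\,dh=\mu.
\]

The entries $(F^2)_{ii}=|F\mathsf e_i|^2$ also tend to a common constant, uniformly in $i,k,l$. To see this, restrict the integral defining $F$ to $[\omega,1/\omega]$. By \eqref{eq:row} this changes $F\mathsf e_i$ by $O(\sqrt\omega)$. On the restricted range,
\[
\big(R(t)R(s)\big)_{ii}=\frac{R_{ii}(t)-R_{ii}(s)}{s^2-t^2}
\]
is bounded by $\omega^{-4}$, and converges for $s\ne t$ by \eqref{eq:local}. Dominated convergence, followed by $\omega\to0$, gives the claim. The constant is $1$, because $1=\|\tilde u^k\|^2=\tr F^2/N+o(1)$ by \eqref{eq:conc} and \eqref{eq:F}.

\paragraph{Overlaps and moments.}
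Condition on $Y$. Equations \eqref{eq:F} and \eqref{eq:conc} give $Q_*^TU_*/\sqrt N=(\tr F/N)I+o(1)$, which is (a).

Put $w^k=(u^k+\ii v^k)/\sqrt2$, so that $\psi^k=Fw^k+o(1)$. The entries of $w^k$ are independent and centered, with $|w_j^k|=1$ and $\E(w_j^k)^2=0$. Thus
\[
\E|(Fw^k)_i|^4=2\big((F^2)_{ii}\big)^2-\sum_jF_{ij}^4\le2-\mu^4+o(1),
\]
and $\E|(Fw^k)_i|^{18}=O(1)$ by Khintchine's inequality. For $p=4$ and $p=18$, the norm $\|Fw^k\|_p$ is a convex function of the signs with Lipschitz constant $O(N^{-1/p}\log N)$. It is therefore within $o(1)$ of its mean. This proves (c) and the upper bound on $C_{kk}$; note that $\mu^4>0.51$. The bound $C_{kk}\ge1$ is Jensen's inequality.

Lastly, condition also on $w^k$, and let $B=\diag(|Fw^k|^2)$, so that $\|B\|=O(\log^2N)$. Applying \eqref{eq:conc} to $u^l$ and $v^l$,
\[
\av{|Fw^k|^2|Fw^l|^2}=\frac1N\tr(FBF)+o(1)=\frac1N\sum_i|(Fw^k)_i|^2(F^2)_{ii}+o(1)=1+o(1).
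\]
The fourth moments are bounded, so replacing $Fw$ by $\psi$ changes this by $o(1)$. Hence $C_{kl}=2+o(1)$. \qed

\section{Averaging uniformly in network size}

Here we prove Theorem~\ref{thm:uniform}. Fix patterns satisfying Lemma~\ref{lem:frame} and a cue satisfying \eqref{eq:lead}. Expectations are over the frequencies, and $\nn{X}_p=(\E\|X\|_p^p)^{1/p}$. Implied constants depend only on $K$ and $T$. We construct an approximate solution from Eq.~\eqref{eq:LV} and compare it with the true one by \eqref{eq:mono}. We use three scales,
\[
\Lambda=\eps^{-1/4},\qquad\ell=\eps^{2/3},\qquad\tau_0=\eps^{1/2},\qquad\text{so that}\quad\eps\Lambda\ll\ell\ll\tau_0\ll1.
\]

\paragraph{Auxiliary frequencies.}
The function $q=\sqrt P$ is smooth, even and compactly supported. Multiply its Fourier transform by $\vartheta(\cdot/\Lambda)$, where $\vartheta$ is smooth, even, supported in $[-\frac12,\frac12]$ and equal to $1$ near $0$. The resulting function $q_\Lambda$ approaches $q$ in every Schwartz seminorm, faster than any power of $1/\Lambda$. The probability density $\tilde P\propto q_\Lambda^2$ is even, satisfies $\int(1+\rho^2)|P-\tilde P|=O(\eps^4)$, and has a real characteristic function $\chi$ that vanishes outside $[-\Lambda,\Lambda]$.

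Couple each $\rho_l$ maximally to a variable $\tilde\rho_l$ with density $\tilde P$, independently for different $l$. Then
\begin{equation}
\E|\rho_l-\tilde\rho_l|^2=O(\eps^4). \label{eq:couple}
\end{equation}
Let $\tilde A$ be $A$ with $\rho$ replaced by $\tilde\rho$. It is anti-symmetric and commutes with $A$.

If $X_l$ are independent and centered with $|X_l|\le2$, the inequalities of Khintchine and Minkowski and Lemma~\ref{lem:frame}(c) give, for $2\le p\le18$,
\begin{equation}
\nn{\textstyle\sum_lX_lc_l\psi^l}_p=O\Big(\big\|\textstyle\sum_l|c_l|^2|\psi^l|^2\big\|_{p/2}^{1/2}\Big)=O\Big(\big(\textstyle\sum_l|c_l|^2\big)^{1/2}\Big). \label{eq:khin}
\end{equation}
For a real vector $b$ we have $e^{\tilde As}b=\chi(s)b+\sum_l\big((e^{\ii\tilde\rho_ls}-\chi(s))[b]_l\psi^l+\cc\big)$. Hence, uniformly in $s$,
\begin{equation}
\nn{e^{\tilde As}b}_6=O(\nn b_6)\qquad\text{whenever $b$ is independent of }\tilde\rho. \label{eq:free}
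\end{equation}

\paragraph{The approximate solution.}
For $\tau\le\tau_0$ put $\hat y=e^{\tilde A\tau/\eps}y_0$. For $\tau\ge\tau_0$, let $a_l'=a_l(1-(Cr)_l)$ with $r_l=|a_l|^2$ and $a_l(\tau_0)=[y_0]_l$. These coefficients are deterministic, and $r$ solves Eq.~\eqref{eq:LV} with $\sum_lr_l\le1$. With $\mathcal N$ as in S1, define
\[
z=\sum_l\big(a_le^{\ii\tilde\rho_l\tau/\eps}\psi^l+\cc\big),\qquad g=z^3/3-\mathcal N(z).
\]
Set $g=0$ before $\tau_0$, and let
\[
w(\tau)=\int_{\tau-\ell}^\tau\Big(1-\frac{\tau-s}\ell\Big)e^{\tilde A(\tau-s)/\eps}g(s)\,ds,\qquad
m(\tau)=\frac1\ell\int_{\tau-\ell}^\tau e^{\tilde A(\tau-s)/\eps}g(s)\,ds.
\]
Then $z'=\eps^{-1}\tilde Az+z-\mathcal N(z)$ and $w'=\eps^{-1}\tilde Aw+g-m$. Put $\hat y=z-w$ for $\tau\ge\tau_0$, which makes $\hat y$ continuous at $\tau_0$. Its defect in Eq.~\eqref{eq:y} is $d=\hat y'-\eps^{-1}A\hat y-\hat y+Wf(\hat y)$. For $\tau<\tau_0$, Eqs.~\eqref{eq:f}, \eqref{eq:couple} and \eqref{eq:free} give $\nn d_2=O(1)$. For $\tau>\tau_0$,
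\begin{equation}
d=\eps^{-1}(\tilde A-A)\hat y+w+m+\big(Wf(\hat y)-z^3/3\big). \label{eq:defect}
\end{equation}

\paragraph{The phases may be taken uniform.}
Every moment computed in this paragraph is the expectation of a polynomial, of degree at most $30$, in variables $e^{\pm\ii\tilde\rho_ls_j/\eps}$ with $s_j\in[\tau-\ell,\tau]$ and $\tau\ge\tau_0$. Consider the factor of a monomial that involves a given $l$, with exponents $n_j$. If $\sum_jn_j\ne0$, then $|\sum_jn_js_j|\ge\tau_0-30\ell>\eps\Lambda$ for small $\eps$, so its expectation is zero. The moments are therefore unchanged if each $e^{\ii\tilde\rho_ls/\eps}$ is multiplied by $e^{\ii\theta_l}$, with independent uniform $\theta_l$. We compute them after this substitution, which leaves $e^{\tilde A(\tau-s)/\eps}$ unchanged.

At any one time $s$, the phases $\Theta(s)=\theta+\tilde\rho s/\eps$ are now uniform and independent of $\tilde\rho$. Equation~\eqref{eq:khin} gives $\nn z_{18}=O(1)$ and $\nn g_6=O(1)$. Equation~\eqref{eq:free} then gives $\nn{e^{\tilde A(\tau-s)/\eps}g(s)}_6=O(1)$, so that
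\[
\nn w_6=O(\ell).
\]

By the definition of $\mathcal N$, the function $e^{-\ii\Theta_l}[g]_l$ is a trigonometric polynomial in $\Theta$ without constant term. Denote its coefficients by $g_{l,n}(s)$. Averaging over $\theta$ and then over $\tilde\rho$,
\[
\E\big\langle\big(e^{\tilde A(\tau-s_1)/\eps}g(s_1)\big)\big(e^{\tilde A(\tau-s_2)/\eps}g(s_2)\big)\big\rangle
=2\operatorname{Re}\sum_l\sum_{n\ne0}g_{l,n}(s_1)\overline{g_{l,n}(s_2)}\prod_j\chi\Big(\frac{n_j(s_1-s_2)}\eps\Big).
\]
The right side vanishes when $|s_1-s_2|>\eps\Lambda$, and the left side is always $O(1)$ by the Cauchy--Schwarz inequality. Hence
\[
\nn m_2^2=O(\eps\Lambda/\ell)=O(\eps^{1/12}).
\]

\paragraph{The defect is small.}
By \eqref{eq:f}, $|f(\hat y)-f(z)|\le(|z|+|w|)^2|w|$ and $|f(z)-z^3/3|\le\eps^2|z|^5$. Also $\|W-I\|\le2\eps$. H\"older's inequality shows that the last term of \eqref{eq:defect} is $O(\ell)$ in $\nn\cdot_2$.

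For the first term, \eqref{eq:couple} gives $\nn{(\tilde A-A)z}_2=O(\eps^2)$, since the $|a_l|$ are deterministic. The coefficient $[g]_l$ has degree at most $3$ in the $l$-th phase, so its squared modulus is at most $7$ times its mean square over that phase. This bound is independent of $(\rho_l,\tilde\rho_l)$, and its expectation is $7\,\E|[g]_l|^2$ by the preceding paragraph. Summing over $l$ gives $\nn{(\tilde A-A)g}_2=O(\eps^2)$. The same follows for $w$, because $e^{\tilde As}$ is an isometry commuting with $\tilde A-A$. Altogether,
\[
\E\int_0^T\big(\|d\|+\eps\|\hat y\|\big)\,d\tau=O(\eps^{1/24}).
\]

\paragraph{Comparison with the true trajectory.}
The synaptic fluctuation adds to Eq.~\eqref{eq:y} the term $\eps^{-3}E\tanh(\eps y)$, whose norm is at most $\eps\|y\|$. By \eqref{eq:mono} and Gronwall's inequality,
\[
\sup_{\tau\le T}\|y-\hat y\|\le e^{3T}\int_0^T\big(\|d\|+\eps\|\hat y\|\big)\,d\tau,
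\]
and the right side does not involve $E(t)$. Also $\sup_{\tau\le T}\|w\|^2\le\ell\int_0^T\|g\|^2d\tau$, which has expectation $O(\ell)$. By Markov's inequality there is an $\eps_1$, depending only on $T$ and $\kappa$, such that for $\eps<\eps_1$ the bound
\[
\sup_{\tau_0\le\tau\le T}\|y-z\|\le\kappa/2
\]
holds for all admissible $E(t)$ at once, with probability at least $1-\kappa/2$.

Finally,
\[
\operatorname{dist}(z,\Gamma_k)^2=2\big(\sqrt{r_k}-C_{kk}^{-1/2}\big)^2+2\sum_{l\ne k}r_l .
\]
By the analysis of weak cues in Methods, this is at most $\kappa^2/4$ for all $\tau\ge T_0$, where $T_0\ge1$ depends only on $\delta$ and $\kappa$. For large $N$, the patterns and the cue have the assumed properties with probability at least $1-\kappa/2$. This proves the theorem. \qed

\end{document}
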